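# Sharp Variance Limits for Hutchinson-Free Likelihood Distillation from an Exact Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood flow maps learn the divergence of a velocity field by regression on random labels. SCALLOP (OuYang et al., 2026) replaces Hutchinson's label by a derivative-free one, *conditional divergence matching* (CDM), and reports up to 100× lower training variance. We determine how large the gain in label variance can be for an exact teacher, the linear Gaussian interpolation, and data with a finite second moment.

For every continuous positive time weight, we compute the supremum, over all dimensions and data distributions, of the gain of CDM over **one Hutchinson probe with random signs**. Under SCALLOP's fixed weight $1-t$ and uniform times, no distribution gives a gain. The gradient at the head's output has at least twice the variance with vectorized CDM, and the factor two is sharp. Optimizing the time sampling separately for each label does not reverse the order.

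We also classify the unbiased scalar labels built from a training pair and the teacher's value at its interpolant. On smooth densities, all of them lose to one sign probe by a factor of order at least $(1-t)^{-4}$ as $t\to1$. Finally, we express the total noise of CDM through mutual information, and show that by this measure it is minimax optimal among one-call labels as the dimension grows.

## 1 Introduction

A Boltzmann generator needs the density of each sample that it draws (Noé et al., 2019). For a continuous flow, the change in log-density is a time integral of the divergence of the velocity. Likelihood flow maps amortize this integral by fitting a network head to random labels whose conditional mean is the divergence. Training must average away the noise in those labels.

**Current Approaches and Limitations.** F2D2 (Ai et al., 2026) forms its labels with Hutchinson's estimator and Gaussian probes. SCALLOP (OuYang et al., 2026) uses only the training pair and one value of the teacher. Its authors prove that the two objectives have equal population gradients for an exact teacher, and they support the reduction in variance by experiments.

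This leaves two questions. How much variance can CDM remove? Could another derivative-free label remove more? Known worst-case bounds on the velocity Jacobian do not answer them, because the labels must be compared on the same data. Appendix B discusses earlier work.

**Contributions.** Our results concern an exact teacher and the linear Gaussian interpolation.

- We compute the variances of both labels exactly (Proposition 1).
- For every continuous positive time weight, we find the largest possible gain of CDM over one sign probe, and we construct data that approach it (Theorem 2). With SCALLOP's fixed weight, CDM always loses. With no weight, it gains at most $3/2$.
- For smooth nonincreasing weights, CDM still loses when each label uses its own optimal time sampling (Theorem 3).
- We prove a variance lower bound for every unbiased conditional label on every smooth density with suitable moments (Theorem 4).
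- For arbitrary labels that make $Q\ll d$ teacher calls, the minimax noise per nat of mutual information is asymptotic to $2/Q$ (Theorem 5).

## 2 Background

Throughout, $p_1$ is a law on $\mathbb R^d$ with finite second moment that is not a point mass, and $T\in(0,1)$ is the last training time. Let $x_0\sim\mathcal N(0,I)$ and $x_1\sim p_1$ be independent, and set
$$x_t=(1-t)x_0+tx_1,\qquad v_t(x)=\mathbb E[x_1-x_0\mid x_t=x],\qquad \tau_t=t(1-t).$$

**Labels.** Up to sign, the vectorized CDM and Hutchinson labels are
$$Y_t^{C}=\frac{x_0\odot\big(v_t(x_t)-(x_1-x_0)\big)-\mathbf 1}{1-t},\qquad Y_t^{R}=\epsilon\odot\nabla v_t(x_t)\,\epsilon ,$$
where $\epsilon$ is an independent vector of uniform random signs (a Rademacher probe). We write $Y^G_t$ for the same label with a standard Gaussian probe. All three have conditional mean $\operatorname{diag}\nabla v_t(x_t)$. Summing the coordinates gives the scalar labels.

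For each label, put $\xi_t=Y_t-\operatorname{diag}\nabla v_t(x_t)$ and define the vector and scalar variances
$$V_t=\mathbb E\|\xi_t\|^2,\qquad S_t=\mathbb E(\mathbf 1\cdot\xi_t)^2 .$$
These are the amounts by which the regression losses exceed their noiseless versions.

**Posterior quantities.** Let $\bar x_0=\mathbb E[x_0\mid x_t]$, $w=x_0-\bar x_0$ and $\Sigma=\operatorname{Cov}(x_0\mid x_t)$. Define
$$m_t=\mathbb E\operatorname{tr}\Sigma,\qquad f_t=\mathbb E\|\Sigma\|_F^2,\qquad q_t=\mathbb E\sum_i\Sigma_{ii}^2 .$$
All three are positive for $0<t<1$. They are finite because $\|\Sigma\|_F\le\operatorname{tr}\Sigma\le\mathbb E[\|x_0\|^2\mid x_t]$.

**Two known tools.** The first is the second-order Stein formula (Bellec and Zhang, 2021, Theorem 2.1). If $z\sim\mathcal N(0,I)$ and $F$ is a smooth vector field with $F(z)$ and $\nabla F(z)$ square integrable, then
$$\mathbb E\big(z\cdot F(z)-\nabla\!\cdot F(z)\big)^2=\mathbb E\|F(z)\|^2+\mathbb E\operatorname{tr}\big((\nabla F(z))^2\big).\tag{1}$$

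The second uses the signal-to-noise ratio $s=t^2/(1-t)^2$, for which $dt/\tau_t=ds/(2s)$. Let $M(s)=\mathbb E\operatorname{tr}\operatorname{Cov}(x_1\mid x_t)$, and let $\mathcal I_t$ be the mutual information between $x_1$ and $x_t$. Then
$$\mathcal I_t=\frac12\int_0^{s}M(r)\,dr,\qquad M'(s)=-\mathbb E\|\operatorname{Cov}(x_1\mid x_t)\|_F^2\tag{2}$$
(Guo et al., 2005; Payaró and Palomar, 2009; Benton et al., 2024, Lemma 1). Since $\Sigma=s\operatorname{Cov}(x_1\mid x_t)$, it follows that
$$m=sM,\qquad f=-s^2M',\qquad \tau_t\,\dot m_t=2(m_t-f_t).\tag{3}$$
Also $m\le\min\{d,\ s\operatorname{tr}\operatorname{Cov}(x_1)\}$. Hence $m_t\to0$ as $t\to0$, and $M(s)\to0$ as $s\to\infty$.

## 3 Limits of Conditional Divergence Matching

Proofs are in Appendix A.

### 3.1 Three Moments Determine the Variances

The variance of CDM appears to involve third and fourth posterior moments. These cancel after averaging over $x_t$.

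**Proposition 1 (Exact label variances).** *For $0<t<1$,*
$$\tau_t^2V^C_t=m_t+q_t,\qquad \tau_t^2V^R_t=f_t-q_t,$$
$$\tau_t^2S^C_t=m_t+f_t,\qquad \tau_t^2S^R_t=2(f_t-q_t).$$
*A Gaussian probe adds $2\,\mathbb E\sum_i(\Sigma_{ii}-t)^2$ to each of the two Rademacher expressions.*

**Remark 1 (A single time).** At every $t\in(0,1)$,
$$S^R_t\le 2(1-1/d)\,S^C_t,\qquad V^R_t\le(d-1)\,V^C_t,$$
and both constants are sharp. Thus no common time weighting lets scalar CDM gain more than a factor two. If $p_1$ is log-concave, then $S^R_t\le S^C_t$ and $V_t^R\le V^C_t$.

### 3.2 How Much Variance Can CDM Remove?

By Proposition 1, CDM can win only when $f_t>m_t$. By (3), $m_t$ is then decreasing. Since $m$ starts at zero, any such period follows one in which $m$ increased and CDM lost. The next theorem gives the exact balance.

**Theorem 2 (Largest possible gain).** *Let $\lambda:[0,T]\to(0,\infty)$ be continuous, and define*
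$$\Gamma=\sup_{0<t\le T}\ \frac{t\,\lambda(t)\,(1-t)^{-3}}{2\int_0^t\lambda(u)(1-u)^{-4}\,du}.$$
*Then, with suprema over all $d$ and all $p_1$,*
$$\sup\frac{\int_0^T\lambda V^R_t\,dt}{\int_0^T\lambda V^C_t\,dt}=\Gamma,\qquad\qquad \sup\frac{\int_0^T\lambda S^R_t\,dt}{\int_0^T\lambda S^C_t\,dt}=\frac{2\Gamma}{1+\Gamma}.$$

Section 4 evaluates $\Gamma$ for SCALLOP's weights. The extremal data are orthogonal codewords that become decodable abruptly at one chosen time.

### 3.3 Does Better Time Sampling Help?

Suppose a loss with weight $\lambda$ is estimated by drawing $t$ from a density $\rho$ and multiplying by $\lambda/\rho$. The weighted label noise has variance $\int\lambda^2V_t/\rho$. By Cauchy–Schwarz, its infimum over $\rho$ is $(\int\lambda\sqrt{V_t})^2$. The next comparison therefore lets each label use its own best sampler, tuned to the data.

**Theorem 3 (Dominance under optimal time sampling).** *Let $\lambda:[0,T]\to(0,\infty)$ be nonincreasing and $C^1$. For every $p_1$,*
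$$\int_0^T\lambda\sqrt{V^R_t}\,dt<\int_0^T\lambda\sqrt{V^C_t}\,dt,\qquad \int_0^T\lambda\sqrt{S^R_t}\,dt<\int_0^T\lambda\sqrt{S^C_t}\,dt .$$
*In each case, the ratio of the left side to the right side has supremum $1$ over $d$ and $p_1$.*

**Remark 2 (Approximate teachers).** Replace $v_t$ by $v_t+\delta_t$, where $\delta_t$ is $C^1$ and $\|\delta_t\|\le b$. Center each label at its own conditional mean. The CDM noise changes by $w\odot\delta_t/(1-t)$, whose vector and scalar second moments are at most $b^2m_t/(1-t)^2$. By Minkowski's inequality and Proposition 1, $\sqrt{V^C_t}$ and $\sqrt{S^C_t}$ change by a relative amount at most $tb$. Likewise, $\sqrt{V^R_t}$ and $\sqrt{S^R_t}$ change by at most $(2\mathbb E\|\nabla\delta_t\|_F^2)^{1/2}$. The comparisons are therefore stable when both the teacher's values and its Jacobian are accurate.

### 3.4 Can Another Conditional Label Do Better?

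**Definition (Conditional label).** Fix $t\in(0,1)$. A *conditional label* is a real measurable function $Y=F(x_0,x_1,v_t(x_t))$ that is unbiased in the following sense. For every finitely supported $p_1$ and every $x$, its mean under the Bayes posterior given $x_t=x$ is $\nabla\!\cdot v_t(x)$.

**Theorem 4 (Classification and lower bound).** *Every conditional label has the form*
$$\tau_tY=\|w\|^2-td+h\big(x_t,v_t(x_t)\big)\cdot w\tag{4}$$
*for some function $h$. Now let $p_1=e^{-U}$ with $U\in C^2(\mathbb R^d)$, and assume that*
$$A=\big(\mathbb E_{p_1}\|\nabla^2U\|_F^2\big)^{1/2}+\big(\mathbb E_{p_1}\|\nabla U\|^4\big)^{1/2}<\infty .$$
*Put $\sigma=(1-t)/t$, $J_1=\mathbb E_{p_1}\|\nabla U\|^2$ and $J_2=\mathbb E_{p_1}(\|\nabla U\|^2-\Delta U)^2$. Then every conditional label satisfies*
$$\tau_t^2\,\mathbb E\big(Y-\nabla\!\cdot v_t(x_t)\big)^2\ \ge\ \frac{4d^2}{2d+4\sigma^2J_1+\sigma^4J_2},\qquad\text{whereas}\qquad \tau_t^2S^R_t\le2A^2\sigma^4 .$$
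*The lower bound is attained by $h=0$ on isotropic Gaussian data.*

CDM is the case $h=\bar x_0$. As $t\to1$ on these densities, every conditional label has variance at least $(2d-o(1))/(1-t)^2$, even if $h$ is tailored to $p_1$. CDM attains this leading term. One sign probe has variance $O((1-t)^2)$.

### 3.5 Label Noise and Mutual Information

We now drop unbiasedness and allow more access to the teacher. A *$Q$-call label* is a randomized measurable procedure that receives $(t,x_0,x_1)$, makes at most $Q$ adaptive calls, and outputs a number $Y_t$. It has no other knowledge of $p_1$. Each call returns one of the following vectors, at arguments that the procedure chooses:

- a velocity $v_r(y)$ or a product $\nabla v_r(y)\,y'$;
- a value $\Phi(y,r,r')$ of the exact flow map;
- a fresh sample from $p_1$, or a force $\nabla\log p_1(y)$ when it exists.

Its noise is
$$\mathcal R(Y,p_1)=\int_0^T\tau_t\,\mathbb E\big(Y_t-\nabla\!\cdot v_t(x_t)\big)^2dt .$$

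**Theorem 5 (Noise per nat).** *For every $p_1$,*
$$\int_0^T\tau_tS^C_t\,dt=2\mathcal I_T-\tfrac12m_T,\qquad \int_0^T\tau_tS^R_t\,dt\le2\mathcal I_T-m_T .\tag{5}$$
*There is an absolute constant $C$ such that, for all $d,Q\ge1$,*
$$\frac2Q\Big(1-C(Q/d)^{1/5}\Big)\ \le\ \inf_{Y}\ \sup_{p_1}\ \frac{\mathcal R(Y,p_1)}{\mathcal I_T}\ \le\ \frac2Q ,$$
*where the infimum is over $Q$-call labels. The lower bound already holds for Gaussian data with full support.*

For finitely supported data, the total scalar noise of CDM tends to exactly twice the Shannon entropy as $T\to1$. As $d\to\infty$, both CDM and one sign probe are minimax optimal for $Q=1$. They are independent given $x_t$, so their average is asymptotically optimal for $Q=2$.

## 4 Worked Examples

**SCALLOP's weights.** SCALLOP draws $t$ uniformly and weights the divergence loss by $1-t$, times a learned factor that we omit here. At the optimal head, the sample loss is $(1-t)\|\xi_t\|^2$. Its gradient with respect to the head's output is $\pm2(1-t)\xi_t$. Evaluating the integral in Theorem 2 gives the following table.

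| $\lambda(t)$ | Quantity compared | Largest vector gain | Largest scalar gain |
|---|---|---|---|
| $(1-t)^2$ | output-gradient variance | $1/2$ | $2/3$ |
| $1-t$ | irreducible loss | $\frac1{2-T}<1$ | $\frac2{3-T}<1$ |
| $1$ | unweighted variance | $\frac{3}{2(3-3T+T^2)}<\frac32$ | $\frac{6}{9-6T+2T^2}<\frac65$ |

An entry below one means that CDM loses on every data distribution.

**Gaussian probes.** Let $p_1=\mathcal N(0,P)$, where $P$ is an orthogonal projection of rank $k$. Then $\Sigma=cP$ with $c=t^2/(t^2+(1-t)^2)\le2t^2$. Proposition 1 gives $\tau_t^2S^G_t\ge2(d-k)t^2$ and $\tau_t^2S^C_t\le4kt^2$. Hence, at every time,
$$S^R_t\ \le\ S^C_t\ \le\ \frac{2k}{d-k}\,S^G_t .$$
A hundredfold gain over Gaussian probes is therefore possible. In this example, replacing the probe by its signs gains at least as much.

## 5 Discussion

With an exact teacher and SCALLOP's fixed weight, removing Hutchinson's estimator saves a Jacobian–vector product but increases label noise relative to a sign probe. Near the data endpoint of a smooth density, no other conditional label avoids this loss. Sign probes are therefore the natural baseline for claims about variance.

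**Limitations.** We ran no experiments, and our results do not contradict the measurements of OuYang et al. Those involve trained teachers, learned weights and full parameter gradients. Errors in a teacher's Jacobian add noise to Hutchinson's label but not to CDM.

Our comparisons also average over $x_t$, and they do not hold pointwise. For data uniform on $\{\pm\mathbf 1\}$ with $d\ge2$, scalar CDM has zero conditional variance on the hyperplane $\mathbf 1^\perp$, while a sign probe does not. The theorems therefore do not order the parameter gradients of an arbitrary network. Theorem 5 excludes auxiliary networks already trained on $p_1$.

## Appendix A: Proofs

### A.1 Exact Variances

*Proof of Proposition 1.* Since $x_1-x_0=(x_t-x_0)/t$, we have $v_t(x_t)=(x_t-\bar x_0)/t$. Differentiating Bayes' formula gives the second-order Tweedie identity $\nabla_{x_t}\bar x_0=(I-\Sigma)/(1-t)$. Therefore
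$$\tau_t\nabla v_t=\Sigma-tI,\qquad \tau_tY^C_t=x_0\odot w-t\mathbf 1,\qquad \tau_t\xi^C_t=x_0\odot w-\operatorname{diag}\Sigma .\tag{6}$$

Fix $x_1$ and regard $w$ as a smooth function of $x_0$. Its Jacobian is $I-(1-t)\nabla_{x_t}\bar x_0=\Sigma$. Since $m_t$ and $f_t$ are finite, the hypotheses of (1) hold for almost every $x_1$. Apply (1) to $F=w$ and to $F=w_ie_i$, and average over $x_1$:
$$\mathbb E(x_0\cdot w-\operatorname{tr}\Sigma)^2=m_t+f_t,\qquad \mathbb E(x_{0,i}w_i-\Sigma_{ii})^2=\mathbb E\Sigma_{ii}+\mathbb E\Sigma_{ii}^2 .$$
These give both CDM formulas.

For either kind of probe, (6) gives
$$\tau_t\xi_{t,i}=(\epsilon_i^2-1)(\Sigma_{ii}-t)+\sum_{j\ne i}\epsilon_i\epsilon_j\Sigma_{ij}.$$
The variables $\epsilon_i\epsilon_j$ with $i<j$ and $\epsilon_i^2-1$ are mutually orthogonal. The former have variance one. The latter have variance zero for signs and two for Gaussians. The remaining formulas follow from the symmetry of $\Sigma$. ∎

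*Proof of Remark 1.* Since $\Sigma\succeq0$, we have $\sum_i\Sigma_{ii}^2\ge(\operatorname{tr}\Sigma)^2/d\ge\|\Sigma\|_F^2/d$. Thus $q_t\ge f_t/d$, which gives both inequalities.

For sharpness, let $u=\mathbf 1/\sqrt d$ and take $x_1$ uniform on $\{\pm ru/\sqrt s\}$. With $\varphi$ the standard Gaussian density, $y=u\cdot x_t/(1-t)$ has density $\varphi(y)e^{-r^2/2}\cosh(ry)$, and $\Sigma=r^2\operatorname{sech}^2(ry)\,uu^\top$. Hence $q_t=f_t/d$, and as $r\to\infty$,
$$\frac{f_t}{m_t}=r^2\,\frac{\int\varphi(y/r)\operatorname{sech}^3y\,dy}{\int\varphi(y/r)\operatorname{sech}y\,dy}\longrightarrow\infty .$$
Both ratios therefore tend to the stated constants.

If $p_1$ is log-concave, the posterior of $x_0$ is 1-strongly log-concave. The Brascamp–Lieb inequality gives $\Sigma\preceq I$, so $f_t\le m_t$. ∎

### A.2 The Largest Gain

**Outline of the proof.** We write the two relevant integrals against one positive measure. We then construct data for which that measure concentrates at any prescribed time.

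*Proof of Theorem 2.* Let $\mathcal M,\mathcal F,\mathcal Q$ be the integrals of $m_t,f_t,q_t$ against $\lambda\tau_t^{-2}dt$ on $[0,T]$. By Proposition 1, the two ratios are
$$\frac{\mathcal F-\mathcal Q}{\mathcal M+\mathcal Q}\qquad\text{and}\qquad\frac{2(\mathcal F-\mathcal Q)}{\mathcal M+\mathcal F}.\tag{7}$$

Regard $\omega=\lambda/\tau$ as a function of $s$, set it to zero beyond $s_T=T^2/(1-T)^2$, and let $W(s)=\int_0^s\omega$. Since $ds=2t(1-t)^{-3}dt$, for $s\le s_T$ we have
$$s\,\omega(s)=\frac{t\lambda(t)}{(1-t)^3},\qquad W(s)=2\int_0^t\frac{\lambda(u)}{(1-u)^4}\,du .$$
Both functions are bounded on $(0,\infty)$, and $\Gamma=\sup_s s\omega(s)/W(s)$. This ratio is continuous on $(0,s_T]$ and tends to $1/2$ at zero, so $\Gamma<\infty$.

Let $\nu(ds)=-M'(s)\,ds$. This is a finite positive measure with $\nu((s,\infty))=M(s)$. By (3) and Tonelli's theorem,
$$\mathcal F=\frac12\int s\,\omega(s)\,\nu(ds),\qquad \mathcal M=\frac12\int\omega(s)M(s)\,ds=\frac12\int W(s)\,\nu(ds).\tag{8}$$
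Thus $\mathcal F\le\Gamma\mathcal M$. Together with (7), this proves both upper bounds.

For sharpness, fix $s_0\in(0,s_T)$. Take $d=n^2$, and let $u_1,\dots,u_n$ be the normalized indicator vectors of $n$ disjoint blocks of $n$ coordinates. Let $x_1$ be uniform on $\{au_i\}$, with $a^2=2\log n/s_0$. We can write $\Sigma=\sum_{i,j}\Sigma'_{ij}u_iu_j^\top$. The squared diagonal entries of $\Sigma$ then sum to $\sum_i(\Sigma'_{ii})^2/n$. Hence $\mathcal Q\le\mathcal F/n$.

The function $M_n/a^2$ is nonincreasing and at most one. We claim that it tends to $1$ for $s<s_0$ and to $0$ for $s>s_0$.

Fix $s>s_0$, and decode $x_1$ by the largest of the numbers $u_i\cdot(\sqrt s\,x_1+x_0)$. The correct one is Gaussian with mean $\sqrt{2(s/s_0)\log n}$ and variance one. With probability tending to one, all the others are below $\sqrt{2\log n}$. So the error probability $\varepsilon_n$ tends to zero, and $M_n(s)/a^2\le2\varepsilon_n\to0$.

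Fano's inequality and (2) give
$$\int_0^s\frac{M_n(r)}{a^2}\,dr\ \ge\ \frac{2\big((1-\varepsilon_n)\log n-\log2\big)}{a^2}\ \longrightarrow\ s_0 .$$
The part of the integral over $(s_0,s)$ tends to zero by dominated convergence. So the integral over $(0,s_0)$ tends to $s_0$, and monotonicity proves the claim.

It follows that $\nu_n/a^2$ converges weakly to a unit mass at $s_0$. Both integrands in (8) are bounded and continuous at $s_0$. Hence $\mathcal F/\mathcal M\to s_0\omega(s_0)/W(s_0)$, while $\mathcal Q/\mathcal F\to0$. Substitute into (7) and take the supremum over $s_0$. ∎

### A.3 Optimal Time Sampling

*Proof of Theorem 3.* By the arithmetic–geometric mean inequality and (3),
$$\sqrt{m}-\sqrt f\ \ge\ \sqrt m-\frac{m+f}{2\sqrt m}=\frac{m-f}{2\sqrt m}=\frac{\tau_t}2\,\frac{d}{dt}\sqrt{m}.$$
Multiply by $\lambda/\tau_t$ and integrate by parts on $[t_0,T]$, using $\lambda'\le0$. The function $\sqrt{m_t}/\tau_t$ is bounded on $(0,T]$, and $m_{t_0}\to0$. Letting $t_0\to0$ shows that $\sqrt{f_t}/\tau_t$ is integrable and that
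$$\int_0^T\lambda\,\frac{\sqrt{m_t}-\sqrt{f_t}}{\tau_t}\,dt\ \ge\ \frac12\lambda(T)\sqrt{m_T}>0 .$$
Proposition 1 and the inequality $\sqrt{m+f}\ge(\sqrt m+\sqrt f)/\sqrt2$ give
$$\tau_t\big(\sqrt{V^C_t}-\sqrt{V^R_t}\big)\ge\sqrt m-\sqrt f,\qquad \tau_t\big(\sqrt{S^C_t}-\sqrt{S^R_t}\big)\ge\frac{\sqrt m-\sqrt f}{\sqrt2}.$$
Both strict inequalities follow.

For sharpness, write $c_t(\gamma)=s\gamma/(1+s\gamma)$. For $\alpha\in\{\tfrac12,1,2\}$, as $a\to\infty$,
$$\int_0^T\lambda\,c_t(a^2)^\alpha\,\frac{dt}{\tau_t}=\lambda(0)\log a+O(1).\tag{9}$$
Indeed, $c_t(a^2)^\alpha=O(at)$ for $t\le1/a$, and $1-c_t(a^2)^\alpha=O((at)^{-2})$ for $t\ge1/a$.

Take $p_1=\mathcal N(0,a^2\mathbf 1\mathbf 1^\top/d)$. With $c=c_t(a^2)\le1$, we have $m=c$, $f=c^2$ and $q=c^2/d$. By (9), both ratios have lower limit at least $\sqrt{(d-1)/(d+1)}$ as $a\to\infty$. Now let $d\to\infty$. ∎

### A.4 All Conditional Labels

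*Proof of Theorem 4.* **Classification.** The map
$$(x_0,x_1,v)\mapsto(x,\bar z,w),\qquad x=(1-t)x_0+tx_1,\quad \bar z=x-tv,\quad w=x_0-\bar z,$$
is a linear bijection. Fix $(x,\bar z)$, and consider $G(w)=\tau_tF+td-\|w\|^2$.

Let $\sum_j\pi_j\delta_{w_j}$ be any finitely supported law with mean zero. Choose the prior with atoms $(x-(1-t)(\bar z+w_j))/t$ and weights proportional to $\pi_j/\varphi(\bar z+w_j)$. Given $x_t=x$, the posterior of $x_0$ is $\sum_j\pi_j\delta_{\bar z+w_j}$. So the teacher's value at $x$ is the prescribed $v$, and $\operatorname{tr}\Sigma=\sum_j\pi_j\|w_j\|^2$. Unbiasedness and (6) now give
$$\sum_j\pi_jG(w_j)=0 .$$

Centered laws on $\{w,-bw\}$ give $G(-bw)=-bG(w)$ for $b>0$ and $w\neq0$. The uniform law on $\{0,w,-w\}$ then gives $G(0)=0$. So $G$ is homogeneous over $\mathbb R$. Equal weights on $w$, $w'$ and $-w-w'$ give additivity. Thus $G$ is linear, which proves (4).

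**Lower bound.** The assumptions imply that $p_1$, $\nabla p_1$ and $\nabla^2p_1$ are integrable. Given $x_t=x$, the variable $x_0$ has density $\pi(z)\propto\varphi(z)p_1(x/t-\sigma z)$. Define
$$\Xi=\frac{\Delta\pi}{\pi}(x_0)=\big(\|x_0\|^2-d\big)-2\sigma\,x_0\cdot\nabla U(x_1)+\sigma^2\big(\|\nabla U\|^2-\Delta U\big)(x_1).$$
For fixed $x_1$, the three terms are Hermite polynomials in $x_0$ of different degrees. Hence $\mathbb E\,\Xi^2=2d+4\sigma^2J_1+\sigma^4J_2$.

Let $\psi=\tau_t(Y-\nabla\!\cdot v_t(x_t))$. We may assume that $\mathbb E\psi^2<\infty$. For fixed $x_t$, (4) shows that $\psi$ is a quadratic polynomial in $x_0$ with Laplacian $2d$, whatever $h$ is. The Gaussian factor in $\pi$ permits two integrations by parts, which give $\mathbb E[\psi\,\Xi\mid x_t]=2d$. By Cauchy–Schwarz, $\mathbb E\psi^2\ge4d^2/\mathbb E\,\Xi^2$.

For $p_1=\mathcal N(0,a^2I)$, we have $J_1=d/a^2$ and $J_2=2d/a^4$. The bound equals $2d\,c_t(a^2)^2$, which is the variance of $\|w\|^2$.

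**The sign probe.** Let $p^\sigma$ be the density of $x_t/t=x_1+\sigma x_0$. Differentiating this convolution on each of its two factors in turn gives
$$\Sigma-I=\sigma^2\nabla^2\log p^\sigma(x_t/t)=\sigma^2\Big(\operatorname{Cov}\big(\nabla U(x_1)\mid x_t\big)-\mathbb E\big[\nabla^2U(x_1)\mid x_t\big]\Big).$$
The Frobenius norm of a covariance is at most its trace. Jensen's and Minkowski's inequalities therefore give $\mathbb E\|\Sigma-I\|_F^2\le A^2\sigma^4$. Since $f_t-q_t\le\mathbb E\|\Sigma-I\|_F^2$, the bound on $S^R_t$ follows. The same estimate shows that $\tau_t^2S^C_t=m_t+f_t\to2d$ as $t\to1$. ∎

### A.5 Labels with $Q$ Calls

We use a standard rotation-invariance argument to remove adaptivity.

**Lemma 6.** *Let $P$ be a uniformly random orthogonal projection of rank $k$ on $\mathbb R^d$, and let $Q<\min\{k,d-k\}$. Suppose that an algorithm, with randomness independent of $P$, makes $Q$ adaptive products with $P$. Then its output can be generated, by a randomized map that does not depend on $k$, from independent variables*
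$$\beta_j\sim\operatorname{Beta}\Big(\frac{k-j}2,\frac{d-k-j}2\Big),\qquad 0\le j<Q .$$

*Proof.* After $j$ steps, we maintain a $P$-invariant subspace $E_j$ of dimension $2j$ on which $P$ is known and has rank $j$. Conditionally on the past, $P$ is uniform of rank $k-j$ on $E_j^\perp$.

Let $u$ be the normalized component of the next query in $E_j^\perp$. If that component vanishes, take any unit vector of $E_j^\perp$. It suffices to reveal $Pu$. The variable $\beta_j=u\cdot Pu$ has the stated conditional law, and
$$Pu=\beta_ju+\sqrt{\beta_j(1-\beta_j)}\,u' .$$
By rotation invariance, $u'$ is a uniform unit vector of $E_j^\perp\cap u^\perp$, independent of $\beta_j$. Its law does not involve $k$.

Since $P^2=P$, the plane spanned by $u$ and $u'$ is invariant. On it, $P$ is the rank-one projection onto the line through $Pu$. Invariance under rotations that fix $E_j$, $u$ and $u'$ shows that $P$ is uniform on the remaining complement. This completes the induction. ∎

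*Proof of Theorem 5.* By (2) and (3),
$$\int_0^Tm_t\,\frac{dt}{\tau_t}=\mathcal I_T,\qquad\int_0^Tf_t\,\frac{dt}{\tau_t}=\mathcal I_T-\frac{m_T}2 .$$
Proposition 1 now gives (5). Averaging $Q$ independent sign probes gives the upper bound $2/Q$. For finitely supported data, $\mathcal I_T$ tends to the entropy, and $m_T=s_TM(s_T)\to0$ because $M$ is nonincreasing and integrable. It remains to prove the lower bound.

**Step 1: each call is one product.** Draw $P$ uniformly of rank $k$, and draw independent standard Gaussians $g,g',x_0$. Set
$$\mu=a(I-P)g,\qquad \Lambda=I+a^2P,\qquad p_1=\mathcal N(\mu,\Lambda),\qquad x_1=ag+g' .$$
Given $(P,\mu)$, the point $x_1=\mu+aPg+g'$ has law $p_1$. We give the label the vectors $g,g',x_0$, which are independent of $P$.

With $\Lambda_r=r^2\Lambda+(1-r)^2I$, we have
$$v_r(y)=\mu+\big(r\Lambda-(1-r)I\big)\Lambda_r^{-1}(y-r\mu),\qquad \Phi(y,r,r')=r'\mu+\Lambda_{r'}^{1/2}\Lambda_r^{-1/2}(y-r\mu).$$
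A force is $-\Lambda^{-1}(y-\mu)$. A fresh sample is $\mu+\Lambda^{1/2}g''$ for a new Gaussian $g''$, which we also reveal.

Every matrix here is a known linear combination of $I$ and $P$, and $\mu=ag-P(ag)$. Since $P^2=P$, each answer, including a Jacobian–vector product, has the form $y'+Py''$ with $y'$ and $y''$ known. Thus Lemma 6 applies.

**Step 2: neighboring ranks are hard to distinguish.** Put $\eta=(Q/d)^{1/5}$. By enlarging $C$, we may assume that $\eta$ is below a small absolute constant. Let $K=\lceil\eta d\rceil$ and $L=\lceil\eta^2d\rceil$, and consider the ranks $k\in\{K,K+2,\dots,K+2L\}$.

The likelihood ratio of $\operatorname{Beta}(\alpha+1,\alpha'-1)$ to $\operatorname{Beta}(\alpha,\alpha')$ is $\frac{\alpha'-1}{\alpha}\frac{\beta}{1-\beta}$. Its second moment is $(1+\frac1\alpha)(1+\frac1{\alpha'-2})$. So the $\chi^2$-divergence of the Beta vector at rank $k+2$ from that at rank $k$ is
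$$\prod_{j<Q}\Big(1+\frac2{k-j}\Big)\Big(1+\frac2{d-k-j-4}\Big)-1 .$$
Let $\chi^2$ be its maximum over our ranks. Since $Q/K\le\eta^4$ and $K/d\le2\eta$, we have
$$\chi^2\le\frac{2Q}K\big(1+O(\eta)\big).$$

**Step 3: telescoping.** Set $\hat\theta_t=\tau_tY_t+td$. By (6), it estimates
$$\theta_{k,t}=\operatorname{tr}\Sigma=d\,c_t(1)+k\kappa_t,\qquad \kappa_t=c_t(1+a^2)-c_t(1).$$
Let $\|\cdot\|_*$ be the norm of $L^2([0,T],dt/\tau_t)$. Let $R$ be the maximum, over our ranks, of the average of $\mathcal R(Y,p_1)$ over $(P,\mu)$. We may assume that $R$ is finite.

Let $e_{k,t}$ be the mean of $\hat\theta_t$ at rank $k$. Jensen's inequality gives $\|e_k-\theta_k\|_*\le\sqrt R$. Lemma 6 and Cauchy–Schwarz, applied at each $t$, give $\|e_{k+2}-e_k\|_*\le\chi\sqrt R$. Therefore
$$2L\|\kappa\|_*=\|\theta_{K+2L}-\theta_K\|_*\le(2+L\chi)\sqrt R .$$
Since $2/L\le2\eta^3\le2\eta\sqrt{2Q/K}$, it follows that
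$$R\ \ge\ \frac{4\|\kappa\|_*^2}{(\chi+2/L)^2}\ \ge\ \frac{2K}{Q}\big(1-O(\eta)\big)\|\kappa\|_*^2 .$$

Finally, let $a\to\infty$ with $d$, $Q$ and $T$ fixed. By (9) and the integrability of $c_t(1)/\tau_t$, we have $\|\kappa\|_*^2=\log a+O(1)$. For every law in the family,
$$\mathcal I_T=\tfrac12\log\det(I+s_T\Lambda)\le(K+2L)\log a+O(1).$$
Since $L/K=O(\eta)$, we conclude that $\sup_{p_1}\mathcal R/\mathcal I_T\ge\frac2Q(1-O(\eta))$. ∎

## Appendix B: Expanded Discussion of Related Works

**Conditional labels.** Meng et al. (2021) and Lu et al. (2022) learn second-order scores with labels whose traces correspond to $h=2\bar x_0$ and $h=0$ in (4). The closest earlier variance study is that of Zhang et al. (2025), who compare these two labels with the one given by $h=\bar x_0$. We know of no earlier sharp, distribution-free comparison between a conditional label and a Hutchinson probe.

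The small-noise blow-up of particular denoising labels is well known. It is discussed by De Bortoli et al. (2024), whose target score identity we use in second-order form in Appendix A.4. Theorem 4 extends the blow-up to the whole class, by a second-order information inequality of Bhattacharyya type. StAD (Jagwani et al., 2026) differentiates the head instead of supplying a label, so it lies outside our classes.

**Posterior covariance.** Raju and Zhang (2026) study the irreducible loss of first-order denoising score matching. Gao and Jiao (2026) show that the worst case of $f_t$ has order $d^{3/2}$ at one time, and order $d$ after integration over a fixed range of log noise levels. Those are absolute bounds, whereas Theorems 2 and 3 compare two labels on each distribution. The abrupt decoding in Appendix A.2 is a classical all-or-nothing phenomenon; see Niles-Weed and Zadik (2020).

**Trace estimation.** The probe variances in Proposition 1 are classical (Hutchinson, 1990; Bekas et al., 2007). Wimmer et al. (2014) prove lower bounds for quadratic-form queries. Meyer et al. (2021) and Woodruff et al. (2022) treat matrix–vector products, up to constant or logarithmic factors. Rotation invariance is a standard way to remove adaptivity (Sun et al., 2019), and Step 3 of Appendix A.5 chains the Hammersley–Chapman–Robbins inequality. Theorem 5 adds the reduction from general teacher access and identifies mutual information as the matching scale.
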